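# The Spectrum of Learning Rates Against a Logit Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who infers a follower's reward from $K$ responses pays for its estimation error when it commits to a policy. For a logit follower with a bounded linear reward, Bergerault, Kone and Ramponi bounded this cost by $\tilde{\mathcal O}(K^{-1/2})$ and gave a game in which the exponent is tight. We determine all the rates that occur in their model. In each fixed finite game where no single commitment is always optimal, the minimax sub-optimality is $\Theta(K^{-\alpha})$, with constants depending on the game. The possible values of $\alpha$ are exactly the rational numbers in

$$[\tfrac12,1]\ \cup\ [\tfrac32,2]\ \cup\ [\tfrac52,3]\ \cup\ \cdots$$

Thus some games have rate $K^{-3/4}$ or $K^{-7/4}$, and none has rate $K^{-5/4}$. When sub-optimality is averaged uniformly over the identifiable reward parameters, the optimal rate is $\Theta(K^{-\lceil\alpha\rceil})$. One inverse reinforcement learning procedure, with suitable tie-breaking, attains both rates. Finally, for almost every leader reward only the exponents $1/2$ and $1$ can occur, and ties between optimal commitments decide which.

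## 1 Introduction

A defender studies an attacker's incentives in order to choose a better patrol. The cost of an error in those incentives depends on the game. A small error may reverse the best patrol, shift it slightly, or change nothing.

Bergerault, Kone and Ramponi (2026), henceforth BKR, study this question for inverse reinforcement learning (IRL) in Stackelberg games. Their active algorithm has sub-optimality $\tilde{\mathcal O}(K^{-1/2})$, and they construct a game in which every learner suffers $\Omega(K^{-1/2})$. A leader, however, knows its own reward and the follower's features, so it knows whether it is playing that game. In the transfer experiments in BKR's appendix, eight times more data reduces sub-optimality about sixfold, whereas a $K^{-1/2}$ law predicts a factor below three. This leads to our question:

> *in a given game, how fast can a leader learn to commit, and which rates are possible at all?*

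The rates form bands separated by gaps. The gaps come from parity: sub-optimality is nonnegative, so wherever it is smooth, its leading Taylor term has even degree.

**Contributions.** We work in BKR's model and let $K$ grow with the game fixed.

- We show that every nontrivial game has minimax rate $\Theta(K^{-\alpha})$, where $\alpha$ is a rational number in $[k-\frac12,k]$ for some integer $k\ge1$. Its average-case rate is $\Theta(K^{-k})$ (Theorem 1). The lower bounds cover all adaptive learners.
- We realize every such $\alpha$ with two leader actions and one feature (Theorem 2).
- For any features and almost every leader reward, we show that the game is trivial or has exponent $1/2$ or $1$ (Theorem 3).
- We attain both rates, without logarithmic factors, by estimating a reward and committing optimally against it (Theorem 4).

**Related work.** Recent bounds for quantal followers (BKR; Zhang, 2026) are worst-case over classes of games. Single-agent IRL has rates of order $1/K$ for entropy-regularized objectives (Schlaginhaufen and Kamgarpour, 2026; Villin et al., 2026). Our leader's objective is neither regularized nor concave. The nearest analogue of our result is the classification of partial monitoring games (Bartók et al., 2014). Appendix A gives further comparisons and credits.

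## 2 Preliminaries and formal setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta(\mathcal A)$ for the simplex, and $e_a$ for its vertices. The degree-$n$ Taylor polynomial of $f$ at $x$, evaluated at the increment $h$, is $T^n_xf(h)$. Positive constants $c,C$ may change between lines. They depend only on the game and on the Taylor degree in use.

### 2.1 Modeling assumptions

A game consists of finite action sets $\mathcal A,\mathcal B$, a leader reward $r\in\mathbb R^{\mathcal A\times\mathcal B}$, features $\phi(a,b)\in\mathbb R^d$ of norm at most one, and constants $\eta,S>0$. The leader knows all of these. The follower's reward is $\langle\phi(a,b),\omega\rangle$ for an unknown $\omega$ in $\Omega=\{\omega:\|\omega\|\le S\}$. Its response to a commitment $\mu\in\Delta(\mathcal A)$ is

$$\nu^\omega_\mu(b)\propto\exp\big(\eta\langle\psi_\mu(b),\omega\rangle\big),\qquad \psi_\mu(b)=\sum_a\mu(a)\phi(a,b).$$

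**Assumption 1 (Identifiable coordinates).** The differences $\phi(a,b)-\phi(a,b')$ span $\mathbb R^d$, with $d\ge1$.

We assume this throughout. Responses depend only on the projection of $\omega$ onto that span, so any game in which $\omega$ matters takes this form after projection.

### 2.2 Learning objectives

Define

$$J_\mu(\omega)=\sum_{a,b}\mu(a)\nu_\mu^\omega(b)r(a,b),\qquad V(\omega)=\max_\mu J_\mu(\omega),\qquad \mathrm{SubOpt}_\omega(\mu)=V(\omega)-J_\mu(\omega).$$

The formula for $J$ is real analytic in $(\mu,\omega)\in\mathbb R^{\mathcal A}\times\mathbb R^d$. By compactness, for each $n\ge 0$,

$$|J_\mu(x+h)-T_x^nJ_\mu(h)|\le C_n\|h\|^{n+1}\qquad\text{for all }\mu\in\Delta(\mathcal A)\text{ and }x,x+h\in\Omega.\tag{1}$$

A learner chooses $\mu_1,\dots,\mu_K$ adaptively, possibly at random. It observes $b_\tau\sim\nu^\omega_{\mu_\tau}$ after each choice and finally outputs $\hat\mu$.

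**Definition 1 (Risks).** With infima over all learners, the minimax and average risks are

$$R_K=\inf\,\sup_{\omega\in\Omega}\mathbb E_\omega[\mathrm{SubOpt}_\omega(\hat\mu)],\qquad \bar R_K=\inf\,\frac1{\mathrm{vol}\,\Omega}\int_\Omega\mathbb E_\omega[\mathrm{SubOpt}_\omega(\hat\mu)]\,d\omega.$$

A game is *trivial* if one commitment is optimal for every $\omega\in\Omega$. Both risks are then zero.

## 3 On the possible learning rates in games

The rate is governed by the loss of a leader who knows $\omega$ to within distance $\delta$.

**Definition 2 (Strategic modulus).** Let $\Omega(x,\delta)=\{\omega\in\Omega:\|\omega-x\|\le\delta\}$, and set

$$\Gamma(x,\delta)=\min_\mu\max_{\omega\in\Omega(x,\delta)}\mathrm{SubOpt}_\omega(\mu),\qquad m(\delta)=\sup_{x\in\Omega}\Gamma(x,\delta).$$

**Lemma 1.** In a nontrivial game, $m(\delta)\sim c\,\delta^q$ as $\delta\downarrow0$, for some rational $q\ge1$.

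We call $\alpha=q/2$ the *exponent* of the game.

**Theorem 1 (Rates and gaps).** Consider a nontrivial game with exponent $\alpha$, and let $k=\lceil\alpha\rceil$. Then $\alpha\in[k-\frac12,k]$ and, as $K\to\infty$,

$$R_K=\Theta(K^{-\alpha}),\qquad \bar R_K=\Theta(K^{-k}).$$

There is no other restriction on the exponent.

**Theorem 2 (Every allowed rate occurs).** Fix $\eta,S>0$, an integer $k\ge1$ and a rational $\alpha\in[k-\frac12,k]$. Some nontrivial game with these $\eta,S$, with $|\mathcal A|=2$ and with $d=1$ has exponent $\alpha$.

The leader rewards in that construction are finely tuned. The next result shows that some tuning is necessary.

**Theorem 3 (Generic games).** Fix $(\mathcal A,\mathcal B,\phi,\eta,S)$. For Lebesgue-almost every leader reward $r$, the following hold.

1. If some $\omega\in\Omega$ has two distinct optimal commitments, the game is nontrivial and $\alpha=1/2$.
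2. Otherwise, the game is trivial or $\alpha=1$.

For a generic nontrivial game, BKR's rate can therefore be improved exactly when there are no ties, and the best possible improvement is to $1/K$.

Lemma 1 and Theorem 1 are proved in Appendices B and C. Theorems 2 and 3 are proved in Appendices D and E.

## 4 Rate-optimal Stackelberg IRL

### 4.1 Combining tie-breaking and parity

The minimizer in $\Gamma(x,\delta)$ may depend on $\delta$, and it need not be optimal for any reward. It can always be replaced by an optimal commitment that works at every scale.

**Lemma 2 (Tie-breaking).** Every nontrivial game has a Borel map $\pi:\Omega\to\Delta(\mathcal A)$ such that

$$\mathrm{SubOpt}_\omega(\pi(x))\le C\|\omega-x\|^q\qquad\text{for all }x,\omega\in\Omega.$$

In particular, $\pi(x)$ is optimal for $x$.

The gaps come from the following lemma, which turns a small gain on average into a polynomial gain in the worst case.

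**Lemma 3 (Parity).** Let $k\ge1$ be an integer. If a nontrivial game satisfies $\liminf_K K^k\bar R_K=0$, then $\alpha\ge k+\frac12$.

> **Proof roadmap**
>
> (i) *Localization.* No design separates parameters much closer than $K^{-1/2}$. Together with Lemma 2, this gives $R_K=\Theta(m(K^{-1/2}))$.
>
> (ii) *Parity.* If the average risk is $o(K^{-k})$, the smooth functions $J_\mu$ touch $V$ from below to order $2k$. This bounds the directional derivatives of order $2k+1$ from below. Reversing the direction bounds them from above.
>
> (iii) *Averaging.* Integrating over $\omega$ gains one derivative, and parity cancels the remaining odd term.

### 4.2 An algorithm attaining both rates

**Algorithm 1 (Perturbed maximum likelihood).**

1. Cycle through the pure commitments for $K$ rounds.
2. Compute $\hat\omega\in\arg\max_{x\in\Omega}\mathcal L(x)$, where $\mathcal L(x)=\sum_{\tau\le K}\log\nu^x_{\mu_\tau}(b_\tau)$.
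3. Draw $\tilde\omega$ uniformly from $\Omega(\hat\omega,K^{-1/2})$.
4. Return the reward parameter $\tilde\omega$ and its optimal commitment $\pi(\tilde\omega)$.

**Theorem 4.** In every nontrivial game, Algorithm 1 has worst-case risk $\mathcal O(K^{-\alpha})$ and average risk $\mathcal O(K^{-\lceil\alpha\rceil})$.

**Remark.** Adaptive design therefore cannot improve either exponent. It can improve the constants, whose dependence on $d$ and $\eta S$ we do not track. We make no claim that $\pi$ is efficiently computable.

## 5 An illustrative game

Both exponents in Theorem 3 occur on sets of positive measure, already in $2\times2$ games. Take $\mathcal A=\{0,1\}$, $\mathcal B=\{\pm1\}$, $\phi(a,b)=ab$, $\eta=S=1$ and $r(a,b)=a(\frac12-b)$. With $p=\mu(1)$,

$$J_p(\omega)=p\big(\tfrac12-\tanh(p\omega)\big),\qquad \partial_pJ=\tfrac12-g(p\omega),\qquad g(z)=\tanh z+z\,\mathrm{sech}^2z.$$

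On $[-1,1]$ we have $g'(z)=2\,\mathrm{sech}^2z\,(1-z\tanh z)>0$, and $g(0)=0$. Every critical point in $p$ thus has $\omega>0$ and $\partial_p^2J<0$. By compactness, the sign of $\partial_p^2J$ at critical points persists for nearby rewards, and it forces a unique maximizer. The commitment $p=1$ is optimal at $\omega=0$ but not at $\omega=1$. Hence almost every reward near $r$ has $\alpha=1$.

Near $-r$, every critical point is a strict local minimum, so only $p=0$ and $p=1$ can be optimal. The first wins at $\omega=0$ and the second at $\omega=1$, so they tie in between. Hence almost every reward near $-r$ has $\alpha=1/2$.

## 6 Conclusion

We found the exact order in $K$ of the minimax and average risks in every fixed game of BKR's model. Their exponent $1/2$ is the lowest point of a spectrum with infinitely many gaps.

**Future directions.** We do not know how many follower actions are needed to realize a given exponent, or how large $K$ must be before that exponent becomes visible.

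# Appendix

## A Previous work

**Rates in decision problems.** Several individual rates are familiar elsewhere. Regret of order $K^{-1/2}$ near a tie appears in treatment choice (Hirano and Porter, 2009). Faster rates follow from curvature or margin conditions (Tan and Frazier, 2022; Hu et al., 2022). Bayesian best-arm identification has simple regret of order $1/K$ (Komiyama et al., 2021).

**Classifications.** Finite partial monitoring games have four possible cumulative regret rates (Bartók et al., 2014). With infinitely many outcomes, every exponent in $[1/2,1]$ occurs (Lattimore, 2022). We know of no earlier result giving the bands of Theorem 1, or the general relation between its two exponents.

**Borrowed techniques.** Describing rates through a modulus follows Donoho and Liu (1991). Probing a logit follower with pure commitments is the design of Wu et al. (2022). The dyadic argument for Lemma 2 is Campanato's (1964). Appendix D uses the classical unbiased estimator of a polynomial in coin biases. The first fixed-point step in Appendix E is modeled on the proof that compact Chebyshev sets are suns (see Vlasov, 1973).

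## B Hardness results

Let $U$ be the interior of $\Omega$ and $U_\delta=\{x:\|x\|<S-\delta\}$. Fix a smooth probability density $\varphi$ supported in the unit ball. Write $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$ and $f^\delta=f*\varphi_\delta$. Facts 1 and 2 are stated in Appendix F.

### B.1 Proof of Lemma 1

Suppose $m(\delta)=0$ for some $\delta>0$. Near each point of $U$, the function $V$ then equals some $J_\mu$, so $V$ is analytic on $U$. By the identity theorem and continuity, it equals a single $J_\mu$ on $\Omega$. The game is then trivial.

So $m$ is positive. It is definable in the sense of Fact 1, which gives $m(\delta)\sim c\delta^q$ with $q$ rational. By (1), all $J_\mu$ and $V$ are $C_0$-Lipschitz on $\Omega$. Using a commitment optimal at $x$ gives $\Gamma(x,\delta)\le2C_0\delta$, so $q\ge1$. ∎

### B.2 A lower bound for adaptive learners

For $x\in U_\delta$, let $\bar\Gamma(x,\delta)$ be the minimum over $\mu$ of the uniform average of $\mathrm{SubOpt}_\omega(\mu)$ over $\omega\in\Omega(x,\delta)$.

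**Lemma 4.** Let $\delta=K^{-1/2}$. For every integer $n\ge0$,

$$m(\delta)\le C(R_K+\delta^{n+1}),\qquad \int_{U_\delta}\bar\Gamma(x,\delta)\,dx\le C\bar R_K.$$

*Proof.* Fix a learner and $x\in\Omega$. The learner's own randomization cancels in likelihood ratios, so $d\mathbb P_\omega/d\mathbb P_x=e^{\mathcal L(\omega)-\mathcal L(x)}$.

Under $\mathbb P_x$, the score $\nabla\mathcal L(x)$ is a sum of $K$ martingale differences, each with second moment at most $\eta^2$. The event $E=\{\|\nabla\mathcal L(x)\|\le2\eta\sqrt K\}$ thus has probability at least $3/4$. Also $-\nabla^2\mathcal L=\eta^2\sum_\tau\mathrm{Cov}[\psi_{\mu_\tau}(b)]\preceq\eta^2KI$ at every parameter. On $E$, the likelihood ratio is therefore at least $e^{-2\eta-\eta^2/2}$ for all $\omega\in\Omega(x,\delta)$.

Let $\rho$ be the law of $\hat\mu$ under $\mathbb P_x(\cdot\mid E)$. Then

$$\int\mathrm{SubOpt}_\omega(\mu)\,\rho(d\mu)\le C\,\mathbb E_\omega[\mathrm{SubOpt}_\omega(\hat\mu)]\qquad\text{for all }\omega\in\Omega(x,\delta).\tag{2}$$

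For $x\in U_\delta$, the average of the left side over $\omega$ is at least $\bar\Gamma(x,\delta)$. Integrating over $x$ and applying Fubini proves the second claim.

For the first claim, we replace $\rho$ by a single commitment. The polynomials $T^n_xJ_\mu$ form a compact set in a space of dimension $N=\binom{n+d}d$. Carathéodory's theorem gives commitments $\mu^{(i)}$ and convex weights $\lambda_i$ with

$$\int T^n_xJ_\mu\,\rho(d\mu)=\sum_{i=0}^N\lambda_iT^n_xJ_{\mu^{(i)}},\qquad\lambda_0\ge\frac1{N+1}.$$

By nonnegativity of sub-optimality and (1), every $\omega\in\Omega(x,\delta)$ satisfies

$$\lambda_0\,\mathrm{SubOpt}_\omega(\mu^{(0)})\le\sum_i\lambda_i\,\mathrm{SubOpt}_\omega(\mu^{(i)})\le\int\mathrm{SubOpt}_\omega\,d\rho+2C_n\delta^{n+1}.$$

Apply (2), maximize over $\omega$ and $x$, and take the infimum over learners. ∎

### B.3 Proof of Lemma 3

Put $n=2k$. Let $\delta=K^{-1/2}$ tend to zero along a subsequence on which $\bar R_K=o(\delta^n)$.

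*Step 1: approximate contact.* Equip polynomials with the maximum norm of their coefficients, and define

$$\zeta_\delta(x)=\min_\mu\|T^n_xV^\delta-T^n_xJ_\mu\|.$$

For $x\in U_\delta$, let $\mu$ attain $\bar\Gamma(x,\delta)$. Since $V-J_\mu\ge0$, differentiating the kernel bounds each order-$i$ derivative of $(V-J_\mu)^\delta$ at $x$ by $C\delta^{-i}\bar\Gamma(x,\delta)$. The derivatives of $J^\delta_\mu-J_\mu$ up to order $n$ are $\mathcal O(\delta)$. Lemma 4 therefore gives

$$\int_{U_\delta}\zeta_\delta\le C(\delta^{-n}\bar R_K+\delta)\longrightarrow0.\tag{3}$$

*Step 2: a one-sided Taylor bound.* We have $V\ge J_\mu$ for every $\mu$. By (1), whenever $x\in U_\delta$ and $x+h\in\Omega$,

$$V(x+h)\ge T^n_xV^\delta(h)-C_n\|h\|^{n+1}-C\zeta_\delta(x).$$

Fix $\epsilon>0$ and $x,x+h\in U_{2\epsilon}$. For $\delta<\epsilon$, apply this inequality at $x-y$ and integrate against $\varphi_\epsilon(y)\,dy$:

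$$V^\epsilon(x+h)\ge T^n_x(V^\epsilon)^\delta(h)-C_n\|h\|^{n+1}-C\epsilon^{-d}\int_{U_\delta}\zeta_\delta.$$

Let $\delta\to0$. By (3) and the smoothness of $V^\epsilon$,

$$V^\epsilon(x+h)\ge T^n_xV^\epsilon(h)-C_n\|h\|^{n+1}.\tag{4}$$

*Step 3: parity.* In (4), take $h=tu$ with $\|u\|=1$ and let $t\downarrow0$. This gives $\partial_u^{n+1}V^\epsilon(x)\ge-(n+1)!\,C_n$. Since $n+1$ is odd, replacing $u$ by $-u$ yields

$$|\partial^{n+1}_uV^\epsilon(x)|\le(n+1)!\,C_n.$$

By polarization, all derivatives of order $n+1$ are bounded on $U_{2\epsilon}$, uniformly in $\epsilon$. By Fact 2, $V$ is $C^n$ on $U$ with Lipschitz derivatives of order $n$.

*Step 4: exact contact.* It follows that $\zeta_\delta$ converges pointwise on $U$ to the continuous function $x\mapsto\min_\mu\|T^n_xV-T^n_xJ_\mu\|$. By (3) and Fatou's lemma, that function is identically zero.

Each $x\in U$ thus has a commitment $\mu$ with $T^n_xJ_\mu=T^n_xV$. Taylor's theorem gives $\mathrm{SubOpt}_\omega(\mu)\le C\|\omega-x\|^{n+1}$ on $U$, and by continuity on $\Omega$. Every set $\Omega(x',t)$ lies in $\Omega(x,2t)$ for some $x\in U$. Hence $m(t)\le Ct^{n+1}$, so $q\ge2k+1$. ∎

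## C Analysis of the algorithm

### C.1 Proof of Lemma 2

Since $m$ is bounded, $m(\delta)\le C\delta^q$ for all $\delta>0$. Let $n=\lceil q\rceil-1$, so that $n<q\le n+1$. Fix $x\in\Omega$ and put $\delta_j=2^{1-j}S$ for $j\ge0$. Let $\mu_j$ attain $\Gamma(x,\delta_j)$, and set $P_j=T^n_xJ_{\mu_j}$. By (1),

$$|V(\omega)-P_j(\omega-x)|\le C\delta_j^q\qquad\text{on }\Omega(x,\delta_j).\tag{5}$$

For $\delta\le2S$, the set $\Omega(x,\delta)$ contains the ball $x+\frac\delta{2S}(\Omega-x)$, of radius $\delta/2$. So the polynomial $h\mapsto(P_j-P_{j+1})(\delta_{j+1}h)$ is bounded by $C\delta_j^q$ on a ball of radius $1/2$ inside the unit ball. By equivalence of norms on polynomials of degree at most $n$, the degree-$i$ coefficients of $P_j-P_{j+1}$ are at most $C\delta_j^{q-i}$ in absolute value.

Since $i<q$, these bounds sum geometrically. Thus $P_j$ converges to a polynomial $P$, and the coefficients of $P-P_j$ obey bounds of the same form. Any limit point $\mu$ of $(\mu_j)$ has $T^n_xJ_\mu=P$. With (1) and (5), this gives $V-J_\mu\le C\delta_j^q$ on $\Omega(x,\delta_j)$ for every $j$.

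Choosing $j$ with $\delta_{j+1}<\|\omega-x\|\le\delta_j$ proves the inequality, with $C$ independent of $x$. The case $\omega=x$ follows by continuity. The pairs $(x,\mu)$ that satisfy the inequality for all $\omega$ form a compact set with nonempty sections. The lexicographically smallest $\mu$ in each section defines a Borel map $\pi$. ∎

### C.2 The law of the estimate

**Lemma 5.** Let $K\ge\max\{|\mathcal A|,S^{-2}\}$ and $\delta=K^{-1/2}$. Under $\mathbb P_\omega$, the output $\tilde\omega$ has a density satisfying

$$p_\omega(x)\le C\delta^{-d}\exp\big(-c\|x-\omega\|^2/\delta^2\big).$$

*Proof.* Logit responses have full support. By Assumption 1, the matrix $\sum_a\mathrm{Cov}_{b\sim\nu^x_{e_a}}[\phi(a,b)]$ is positive definite, uniformly over the compact set $\Omega$. Each action is played at least $K/(2|\mathcal A|)$ times, so $-\nabla^2\mathcal L\succeq cKI$ on $\Omega$.

From $\mathcal L(\hat\omega)\ge\mathcal L(\omega)$ we get $\|\hat\omega-\omega\|\le C\|\nabla\mathcal L(\omega)\|/K$. Hoeffding's inequality in each coordinate then gives $\mathbb P_\omega(\|\hat\omega-\omega\|\ge t)\le2d\,e^{-cKt^2}$ for $t\ge0$. Since $\Omega(\hat\omega,\delta)$ has volume at least $c\delta^d$,

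$$p_\omega(x)\le C\delta^{-d}\,\mathbb P_\omega\big(\|\hat\omega-\omega\|\ge\|x-\omega\|-\delta\big).$$

The inequality $(t-\delta)_+^2\ge t^2/2-\delta^2$ for $t\ge0$ finishes the proof. ∎

### C.3 The gain from averaging

**Lemma 6.** Let $n\le q$ be an odd positive integer. For every $h\in\mathbb R^d$,

$$\int_{\Omega\cap(\Omega-h)}\mathrm{SubOpt}_{x+h}(\pi(x))\,dx\le C\|h\|^{n+1}.$$

*Proof.* We may assume $0<\|h\|<S$. Put $u=h/\|h\|$ and $W=\{x:\|x\|\le S-\|h\|\}$. The shell $\Omega\setminus W$ has volume at most $C\|h\|$. By Lemma 2, it contributes at most $C\|h\|^{n+1}$. It remains to bound $F(\|h\|)$, where

$$F(t)=\int_W\mathrm{SubOpt}_{x+tu}(\pi(x))\,dx,\qquad|t|\le\|h\|.$$

Lemma 2 gives $0\le F(t)\le C|t|^n$. Since $V$ is Lipschitz, the divergence theorem gives

$$F'(t)=\int_{\partial W}V(x+tu)\,\Big\langle u,\frac{x}{\|x\|}\Big\rangle\,d\sigma(x)-\int_W\partial_uJ_{\pi(x)}(x+tu)\,dx,$$

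where $\sigma$ is surface measure.

At any points $y,y+su,\dots,y+nsu$ of $\Omega$, Lemma 2 gives $V=J_{\pi(y)}+\mathcal O(s^n)$. By (1), the $n$-th finite differences with step $s$ of $V$ along $u$ are thus bounded by $Cs^n$. Those of $\partial_uJ_\mu$ obey the same bound by smoothness, and hence so do those of $F'$.

Mollifications of $F'$ inherit this bound, so their $n$-th derivatives are bounded by $C$. By Fact 2, $F$ is $C^n$ and $F^{(n)}$ is $C$-Lipschitz, with $C$ independent of $h$.

The bound $F(t)\le C|t|^n$ forces $F^{(i)}(0)=0$ for $i<n$. Since $n$ is odd and $F\ge0$ on both sides of zero, also $F^{(n)}(0)=0$. Therefore $F(\|h\|)\le C\|h\|^{n+1}$. ∎

### C.4 Proof of Theorems 1 and 4

Let $\delta=K^{-1/2}$ and $k=\lceil\alpha\rceil$.

*Minimax rate.* By Lemmas 2 and 5, the risk of Algorithm 1 at any $\omega$ is at most

$$C\delta^{-d}\int_{\mathbb R^d} e^{-c\|h\|^2/\delta^2}\|h\|^q\,dh\le C\delta^q.$$

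Lemma 1 and Lemma 4, with $n+1>q$, give $R_K\ge c\delta^q$ for large $K$.

*Gaps.* If $k=1$, Lemma 1 gives $\alpha\ge1/2$. If $k\ge2$, then $\bar R_K\le R_K=o(K^{-(k-1)})$. Lemma 3, applied with $k-1$, gives $\alpha\ge k-\frac12$.

*Average rate.* Since $\alpha\le k$, Lemma 3 implies $\liminf_KK^k\bar R_K>0$. Since $q\ge2k-1$, Lemma 6 applies with $n=2k-1$. Substituting $\omega=x+h$ and using Lemma 5,

$$\int_\Omega\int_\Omega p_\omega(x)\,\mathrm{SubOpt}_\omega(\pi(x))\,dx\,d\omega\le C\delta^{-d}\int_{\mathbb R^d} e^{-c\|h\|^2/\delta^2}\|h\|^{2k}\,dh\le CK^{-k}.\qquad∎$$

## D Realizing every exponent: proof of Theorem 2

**Encoding a polynomial.** Fix $N\ge1$. Let $\mathcal A=\{0,1\}$ and $\mathcal B=\{\pm1\}^N\times\{\pm1\}^N$. For $b=(y,z)$, set

$$\phi(a,b)=\frac1{2N}\Big(a\sum_iy_i+\sum_iz_i\Big)\in[-1,1].$$

Write $p=\mu(1)$ and $\gamma=\eta/(2N)$. Under the logit response all coordinates are independent, with $\mathbb Ey_i=\tanh(\gamma p\omega)$ and $\mathbb Ez_i=\tanh(\gamma\omega)$. The leader reward $y_1\cdots y_i\,z_1\cdots z_j$ therefore has value $\tanh^i(\gamma p\omega)\tanh^j(\gamma\omega)$.

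Put $\theta=\frac12\tanh(\gamma S)$ and

$$w=\frac{\tanh(\gamma p\omega)}\theta,\qquad s=\frac{\tanh(\gamma\omega)}\theta-1\in[-3,1].$$

By linearity, any polynomial $Q(w,s)$ of degree at most $N$ in each variable equals $J_p(\omega)$ for some leader reward. Multiplying that reward by $a$ realizes $p\,Q(w,s)$.

The function $s(\omega)$ has positive derivative and vanishes at a point $x_0\in U$. Whenever $s\ge0$, the range of $w$ over $p\in[0,1]$ contains $[0,1]$.

**Choosing the polynomial.** Put $\beta=2\alpha$ and $n=2k-1$, so that $n\le\beta\le n+1$. Let $f(s)=s_+^\beta$. We construct a game with

$$V(\omega)=f(s(\omega)),\qquad m(\delta)\le C\delta^\beta.\tag{6}$$

*Case $\beta=n$.* Take $J_p=p\,s^n$. Since $n$ is odd, $V=f(s)$. The commitment $p=\mathbf 1\{s(x)\ge0\}$ loses at $\omega$ only if $s$ changes sign between $x$ and $\omega$. The loss is then $|s(\omega)|^n\le C|\omega-x|^n$.

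*Case $\beta>n$.* Write $\beta=M/L$ with positive integers $M,L$. Take $N$ large enough to realize

$$Q(w,s)=\sum_{j=0}^n\binom\beta j\,w^{2(M-jL)}\,(s-w^{2L})^j.$$

All exponents $M-jL$ are positive, so $Q(0,s)=0$. Moreover, $Q$ is the degree-$n$ Taylor polynomial of $f$ at $t=w^{2L}$. Hence

$$f(s)-Q(w,s)=\frac{(s-t)^n}{(n-1)!}\int_0^1(1-\lambda)^{n-1}\big[f^{(n)}(t+\lambda(s-t))-f^{(n)}(t)\big]\,d\lambda.$$

The derivative $f^{(n)}$ is a positive multiple of $s_+^{\beta-n}$, so it is nondecreasing and $(\beta-n)$-Hölder. Since $n$ is odd, the two factors never have opposite signs. Thus

$$0\le f(s)-Q(w,s)\le C|s-t|^\beta.$$

If $s(x)\ge0$, choose $p$ so that $t=s$ at $x$. For that $p$, we have $|s-t|\le C|\omega-x|$ at every $\omega$. If $s(x)<0$, choose $p=0$, for which $f(s)-Q=s(\omega)_+^\beta\le C|\omega-x|^\beta$. In both cases the chosen commitment attains $f(s)$ at $x$ and falls short of it by at most $C|\omega-x|^\beta$ elsewhere. This proves (6).

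**The exponent is exact.** The function $V$ is not analytic at $x_0$, so the game is nontrivial, and (6) gives $q\ge\beta$.

Suppose $q>\beta$. By Lemma 2, $V-J_{\pi(x_0)}=o(|\omega-x_0|^\beta)$. To the left of $x_0$ we have $V=0$. The analytic function $J_{\pi(x_0)}$ is therefore $o(|\omega-x_0|^\beta)$ on the left, and hence on both sides. But $V\ge c(\omega-x_0)^\beta$ on the right, a contradiction. ∎

For example, $Q=\frac32w^2s-\frac12w^6$ gives the rate $K^{-3/4}$.

## E Generic games: proof of Theorem 3

Let $\mathcal T$ be the set of leader rewards for which some $\omega\in\Omega$ has two optimal commitments. This set is definable. By Fact 1, there is a definable selection $r\mapsto(\omega(r),\mu_1(r),\mu_2(r))$ of such a tie. The selection is $C^1$ on an open set $\mathcal T'\subseteq\mathcal T$, and $\overline{\mathcal T}\setminus\mathcal T'$ is null. It suffices to treat $r\in\mathcal T'$ and $r\notin\overline{\mathcal T}$. Below, $J$ and $V$ always refer to the unperturbed reward $r$.

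### E.1 Games with ties

Fix $r\in\mathcal T'$, and write $x=\omega(r)$ and $\mu_i=\mu_i(r)$. Choose $a$ with $\mu_1(a)\ne\mu_2(a)$. Add a small $t$ to row $a$ of $r$, and let $(\omega_t,\mu_{1,t},\mu_{2,t})$ be the selected tie. Then

$$J_{\mu_{1,t}}(\omega_t)+t\mu_{1,t}(a)=J_{\mu_{2,t}}(\omega_t)+t\mu_{2,t}(a).$$

Each map $t\mapsto J_{\mu_{i,t}}(x)$ is maximal at zero, so its derivative vanishes there. Put $g_i=\langle\nabla J_{\mu_i}(x),\dot\omega_0\rangle$. Differentiating the identity gives $g_1-g_2=\mu_2(a)-\mu_1(a)\ne0$.

Using the better of $\mu_1,\mu_2$ on each side of $x$, we obtain, as $t\downarrow0$,

$$V(\omega_t)+V(\omega_{-t})\ge2V(x)+|g_1-g_2|\,t-o(t).$$

On the other hand, $J_\mu(\omega_t)+J_\mu(\omega_{-t})\le2V(x)+o(t)$ uniformly in $\mu$. Every commitment thus loses at least $ct$ at one of $\omega_{\pm t}$, and both points lie in $\Omega(x,Ct)$. So the game is nontrivial and $q=1$.

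### E.2 Games without ties

Fix $r\notin\overline{\mathcal T}$. For all $r'$ in a neighborhood $\mathcal N$ of $r$ and all $\omega\in\Omega$, the optimal commitment $\mu^*(\omega,r')$ is unique. By compactness it is jointly continuous. Write $\mu^*(\omega)=\mu^*(\omega,r)$. We first prove the uniform growth bound

$$\mathrm{SubOpt}_\omega(\mu)\ge c\|\mu-\mu^*(\omega)\|^2\qquad\text{for all }\omega,\mu.\tag{7}$$

Let $\Psi_\omega:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal B}$ be the linear map that sends $\mu$ to the logits $(\eta\langle\psi_\mu(b),\omega\rangle)_b$ minus their mean.

*Step 1: directions that change the response.* Log-sum-exp is strongly convex on bounded sets of mean-zero vectors. Hence

$$D(\mu,\mu'):=\langle\Psi_\omega(\mu-\mu'),\,\nu^\omega_\mu-\nu^\omega_{\mu'}\rangle\ge c\|\Psi_\omega(\mu-\mu')\|^2.$$

For fixed $\omega$ and $\mu'$, this divergence is itself the leader value of $\mu$ under the reward

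$$\xi_{\mu'}(a,b)=z_a(b)-\langle z_a,\nu^\omega_{\mu'}\rangle,\qquad z_a=\Psi_\omega(e_a-\mu').$$

These rewards are uniformly bounded, so a single $\epsilon>0$ ensures $r+\epsilon\xi_{\mu'}\in\mathcal N$ for all $\omega,\mu'$. By Brouwer's theorem, the map $\mu'\mapsto\mu^*(\omega,r+\epsilon\xi_{\mu'})$ has a fixed point. At that point,

$$J_\mu(\omega)+\epsilon D(\mu,\mu')\le J_{\mu'}(\omega)\qquad\text{for every }\mu.$$

Thus $\mu'=\mu^*(\omega)$, and

$$\mathrm{SubOpt}_\omega(\mu)\ge c\|\Psi_\omega(\mu-\mu^*(\omega))\|^2.\tag{8}$$

*Step 2: directions that preserve the response.* Fix $\omega$. Write $f(\mu)=J_\mu(\omega)$, $\mu^*=\mu^*(\omega)$ and $I=\arg\max_a\partial_af(\mu^*)$. Recall that a maximizer on the simplex is supported on the coordinates with the largest partial derivative. We claim that no nonzero $v$ supported on $I$ has both $\sum_av(a)=0$ and $\Psi_\omega v=0$.

For $\kappa>0$, add the bonus $\epsilon(1-\mu'(a)/\kappa)_+$ to row $a$ of $r$. Here $\epsilon$ is fixed and small enough that the result stays in $\mathcal N$. Brouwer's theorem gives a commitment $\mu_\kappa$ that uniquely maximizes $f+\langle\chi,\cdot\rangle$, where $\chi(a)=\epsilon(1-\mu_\kappa(a)/\kappa)_+$.

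Since $\chi\ge0$ and $\langle\chi,\mu_\kappa\rangle\le\epsilon|\mathcal A|\kappa$, we have $f(\mu_\kappa)\ge f(\mu^*)-\epsilon|\mathcal A|\kappa$. So $\mu_\kappa\to\mu^*$ as $\kappa\downarrow0$.

Choose $a_0$ in the support of $\mu^*$. For small $\kappa$ we have $\mu_\kappa(a_0)>\kappa$, and so $\chi(a_0)=0$. For each $a\in I$, optimality of $\mu_\kappa$ gives

$$\chi(a)\le\partial_{a_0}f(\mu_\kappa)-\partial_af(\mu_\kappa)\longrightarrow0.$$

Thus $\chi(a)<\epsilon$ for small $\kappa$, which means that $\mu_\kappa$ is positive on $I$.

If $v$ existed, $\mu_\kappa+tv$ would be a commitment for all small $|t|$. The response is constant on this segment, so the perturbed objective is affine there. This contradicts the uniqueness of its maximizer.

*Step 3: uniform growth.* Suppose (7) fails. Then there are $\omega_j$ and commitments $\mu_j=\mu^*(\omega_j)+t_jv_j$ with $t_j>0$, $\|v_j\|=1$ and $\mathrm{SubOpt}_{\omega_j}(\mu_j)/t_j^2\to0$. Pass to a subsequence with $\omega_j\to\omega$ and $v_j\to v$. Uniqueness at $\omega$ forces $t_j\to0$. We have $\sum_av(a)=0$, and (8) gives $\Psi_\omega v=0$.

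Let $f_j(\mu)=J_\mu(\omega_j)$, and define $g_j(a)=\max_{a'}\partial_{a'}f_j-\partial_af_j\ge0$, evaluated at $\mu^*(\omega_j)$. Taylor expansion in $\mu$ gives

$$\mathrm{SubOpt}_{\omega_j}(\mu_j)=t_j\sum_ag_j(a)v_j(a)+\mathcal O(t_j^2).$$

The sum therefore tends to zero. Each term is nonnegative, because $g_j(a)>0$ forces $\mu^*(\omega_j)(a)=0$. For $a\notin I$, the limit of $g_j(a)$ is positive, so $v(a)=0$. This contradicts Step 2 and proves (7).

*Step 4: the exponent.* For $x,\omega\in\Omega$, put $G=J_{\mu^*(\omega)}-J_{\mu^*(x)}$. Since $G(x)\le0$ and the mixed derivatives of $J$ are bounded,

$$\mathrm{SubOpt}_\omega(\mu^*(x))\le G(\omega)-G(x)\le C\|\mu^*(\omega)-\mu^*(x)\|\,\|\omega-x\|.$$

With (7), this shows that $\mu^*$ is Lipschitz and that $m(\delta)\le C\delta^2$. A nontrivial game thus has $q\ge2$.

Suppose $q>2$. By uniqueness, $\pi=\mu^*$ in Lemma 2. Then (7) gives $\|\mu^*(\omega)-\mu^*(x)\|\le C\|\omega-x\|^{q/2}$. Since $q/2>1$, the map $\mu^*$ is constant on $\Omega$, which contradicts nontriviality. Hence $q=2$. ∎

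## F Useful results

Call a set or map *definable* if it is described by a first-order formula over the reals, using polynomial inequalities and finitely many real analytic functions restricted to compact boxes. This is the structure $\mathbb R_{\mathrm{an}}$.

**Fact 1** (van den Dries, 1986; van den Dries and Miller, 1996).

1. A definable $f:(0,1)\to(0,\infty)$ satisfies $f(\delta)\sim c\delta^q$ as $\delta\downarrow0$, for some $c>0$ and $q\in\mathbb Q$.
2. The boundary of a definable set is Lebesgue-null.
3. A definable family of nonempty sets has a definable selection.
4. A definable map on $X\subseteq\mathbb R^N$ is $C^1$ on some open subset $X'$ of $\mathbb R^N$ with $X'\subseteq X$ and $X\setminus X'$ null.

**Fact 2** (standard). Let $f$ be continuous on an open ball in $\mathbb R^d$, and let $n\ge0$. Suppose that, for all small $\epsilon$, the order-$(n+1)$ derivatives of $f^\epsilon$ are bounded by $C$ at points farther than $2\epsilon$ from the boundary. Then the distributional derivatives of $f$ of that order are bounded by $C$. Consequently $f$ is $C^n$, and its derivatives of order $n$ are $\sqrt d\,C$-Lipschitz.
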